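# Irreplaceable Tokens: A Tight Exchange Law Between Alphabet Size and Generation Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A task can be computed by many autoregressive generators, which may differ in alphabet size and generation length. The known worst-case cost of hiding intermediate tokens depends on these resources only through their product, which suggests that either can replace the other. We prove that the exchange works in one direction only. For all $d\ge4$ and $K>k\ge2$, some task on $n$-bit prompts is computed in two steps by a $K$-token class of Littlestone dimension at most $d$. Every $k$-token class that computes it has dimension at least $(d-3)\log_2(K/k)$, unless it generates $2^{\Omega(n)}$ tokens. The intermediate tokens may be chosen arbitrarily. Both the leading constant and the exponential scale are optimal. A general simulation then gives an exchange law. Replacing $K$ tokens and $M$ steps by $k$ tokens and $m$ steps has worst-case dimension $\Theta(d\log\rho)$, where $\rho=\max\{2,K/k,KM/(km)\}$, provided $m\ge13d\log_2\rho$.

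## 1 Introduction

The learning theory of autoregressive generation starts from a class of next-token rules and bounds the difficulty of the task obtained by iterating them (Joshi et al., 2025; Hanneke et al., 2026a; Doron-Arad et al., 2026). Its guarantees are stated in the dimension of the next-token class. A task does not determine that class, because the alphabet, the number of steps and the content of each step can all be changed. It is therefore natural to ask how simple the steps can be made with given resources.

Anonymous (2026) shows that hiding $M$ steps over $K$ tokens can raise Littlestone dimension from $d$ to $\Theta(d\log(KM))$, and that the alphabet term already appears at two steps. That work interprets alphabet size as a resource distinct from length. Its bound, however, is symmetric in $K$ and $M$. Its witness task also has a binary realization of dimension $d$, which writes the hidden address in unary and then reads the requested bit. This leaves open whether a large alphabet achieves anything that a longer chain cannot.

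We show that it does. It would not suffice to defeat one way of spelling large tokens, since a competing generator may abandon the original trajectory and write any information about its hypothesis. Our lower bound covers all such generators.

Our contributions are as follows:

1. **Strict alphabet hierarchy.** One intermediate token from a $K$-symbol alphabet achieves dimension $d$ on a task for which $k$ symbols require dimension $(d-3)\log_2(K/k)$ or exponentially many steps. For $k=2$, chains below that length improve on answering directly only in lower-order terms.
2. **General simulation.** Every realization can be re-encoded over any other alphabet. The resulting bound matches the hierarchy, including its leading constant as $d$ and $K/k$ grow.
3. **Exchange law.** A larger alphabet compensates for fewer steps at the rate $km=KM$. No fixed number of extra steps compensates for a smaller alphabet.
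4. **A limit on multiclass-to-binary reductions.** The logarithmic loss holds for every output code up to a polynomial length, even if the code depends on the instance and the target hypothesis.

Section 3 presents the simulation, and Section 4 presents the lower bounds and their consequences. The appendices contain complete proofs.

## 2 Related Work

Earlier work studies either the task induced by a given next-token class or the binary class induced by a given label code. Our lower bound concerns the best possible choice of either.

**Autoregressive composition.** Joshi et al. (2025) introduce the model used here. Hanneke et al. (2026a) and Li (2026) develop its PAC theory, and Doron-Arad et al. (2026) develop its online theory. The closest work is Anonymous (2026), whose endpoint bound compares a realization with answering in one step. Nadgir et al. (2026) study the degree and depth of reasoning trees through error bounds for smooth classifiers.

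**Multiclass reductions.** Bun et al. (2021) prove that one bit of a $K$-valued class of Littlestone dimension $d$ has dimension $O(d\log K)$, and that this is tight for the binary expansion. Daniely et al. (2015) separate multiclass dimensions using classes with a default label and exceptional labels that identify the hypothesis. We use that pattern locally. Such examples do not withstand additional information, because a short annotation can name the hypothesis.

**Sources of the techniques.** Lemma B.1 is a weighted form of the basis-counting argument of Pabbaraju (2026), which builds on Hanneke et al. (2026b) and is applied to sequences by Li (2026). Our exponential sum estimate follows Babai et al. (1992) and Gowers (2001). The checksums act as a conditional disclosure of secrets (Gertner et al., 2000). The picture of a label that is the default on one line and exceptional on another appears in the colored pseudospace of Hrushovski and Srour; see Martin-Pizarro and Ziegler (2021). Our simulation describes a trajectory by its corrections to an online learner, as Ben-David et al. (2009) do for hypotheses.

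**The missing gap and our motivation.** None of these results excludes a different, simpler chain over a small alphabet. Excluding it requires a class that retains a hard pattern under every short annotation, while its own multiclass dimension stays bounded. We construct such a class on a domain of polynomial size in the annotation length.

## 3 Realizations and a General Bound

We fix the task and vary the generator class. Logarithms have base two, and $[u]=\{1,\dots,u\}$.

### 3.1 Tasks and Realizations

Every alphabet contains $0$ and $1$. A generator over $\Sigma$ is a map $f:\Sigma^*\to\Sigma$. From a prompt $x$ it produces $y_\tau=f(xy_1\cdots y_{\tau-1})$, and its $M$-step endpoint is $y_M$.

**Definition 3.1 (Realization).** A *task* is a nonempty class $\mathcal H\subseteq\{0,1\}^X$ on a prefix-free set $X\subseteq\{0,1\}^*$. A *$(K,M)$-realization* of $\mathcal H$ is a class of generators over $K$ tokens such that every $h\in\mathcal H$ agrees on $X$ with the $M$-step endpoint of some member.

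### 3.2 Sequential Complexity and the Exchange Envelope

The Littlestone dimension $\mathrm{Ldim}$ is the largest depth of a complete binary instance tree, with distinct labels on sibling edges, all of whose paths are realized. It equals the optimal deterministic mistake bound (Littlestone, 1988; Daniely et al., 2015). The Natarajan dimension $\mathrm{Ndim}$ is the largest number of instances, each given two distinct labels, on which every choice of these labels is realized. Always $\mathrm{Ndim}\le\mathrm{Ldim}$.

Let $\mathsf C_{k,m}(\mathcal H)$ be the least Littlestone dimension of a $(k,m)$-realization of $\mathcal H$. The *exchange envelope* is
$$\mathfrak X(d,K,M;k,m)=\sup\{\mathsf C_{k,m}(\mathcal H):\mathsf C_{K,M}(\mathcal H)\le d\}.$$
The case $m=1$ is the endpoint problem of Anonymous (2026), restricted to binary answers.

### 3.3 A General Bound on Re-encoding

**Theorem 3.2 (Simulation).** *Suppose $\mathsf C_{K,M}(\mathcal H)\le d$, where $d\ge1$. For integers $k\ge2$ and $w\ge1$, put $R=\lceil w(K-1)/(k-1)\rceil$. If $m\ge\lceil M/w\rceil+d(1+\lceil\log R\rceil)+1$, then*
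$$\mathsf C_{k,m}(\mathcal H)\le d\log\big(4eR\log(2eR)\big).$$

*Proof sketch.* A trajectory departs at most $d$ times from the predictions of an optimal online learner. We scan it in windows of $w$ tokens and spell out each departure. Every symbol of the spelling is compatible with at most $R$ departures, so path counting costs only about $\log R$ per unit of dimension. Appendix A gives the details.

For $K\ge2k$, the choice $w=1$ gives dimension
$$d\big(\log(K/k)+\log\log(K/k)+O(1)\big)\tag{1}$$
with $O(d\log(K/k))$ additional steps.

## 4 Tight Alphabet Hierarchy and Learning Bounds

We now show that (1) is essentially optimal, even with exponentially many additional steps. For integers $d\ge4$ and $K>k\ge2$, put
$$L=K-1,\qquad r=\lceil\log(K/k)\rceil,\qquad t=(d-3)r.$$

### 4.1 The Checked-Routing Construction

The large-alphabet generator first emits a routing label in $\{0,\dots,L-1\}\cup\{\bot\}$. It then emits the answer $\alpha(c)=\mathbf 1\{c=1\}$, where $c$ is that label.

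Suppose first that the behavior of a $k$-token generator on a prompt depends only on the routing label. Some context then divides the $L$ ordinary labels into at least two and at most $k$ groups. Choose a group with at least $L/k\ge2^{r-1}$ labels and a default label outside it. Consider a prompt that asks for one bit of an $r$-bit block. Let a zero produce the default, and let a one produce a label in the large group that names the whole block. The routing label costs one mistake per block, while the $k$-valued context shows only the requested bit.

A generator could avoid this pattern by writing other information. Four layers prevent it:

1. **Labels.** Values of low-degree polynomials supply so many label patterns that every short annotation leaves a hard one.
2. **Pointers.** A second polynomial restricts which hypotheses are active at a prompt, isolating the hard pattern.
3. **Lines.** The patterns are placed on lines so that two prompts determine at most one of them.
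4. **Checksums.** A prompt is active only if it carries a correct linear checksum of the hypothesis. Active prompts that do not fit one designated line reveal the entire hypothesis.

The last layer confines an online adversary to one line, at a cost of three additional mistakes.

### 4.2 Dimensions over Both Alphabets

**Theorem 4.1 (Alphabet Hierarchy).** *For all $d\ge4$ and $K>k\ge2$ there is $c>0$ such that, for every sufficiently large $n$, some task $\mathcal H$ on $\{0,1\}^n$ satisfies:*

1. *$\mathcal H$ has a $(K,2)$-realization with $\mathrm{Ldim}\le d$;*
2. *every $(k,m)$-realization with $m\le2^{cn}$ has $\mathrm{Ldim}\ge(d-3)\lceil\log(K/k)\rceil$;*
3. *every $(k,m)$-realization with $m\le cn$ has $\mathrm{Ndim}\ge(d-3)\lceil\log(K/k)\rceil$.*

Both length scales are optimal up to the constant $c$. Writing the name of the hypothesis gives Littlestone dimension at most one in $2^{O(n)}$ binary steps, or Natarajan dimension at most one in $O(n)$ binary steps (Appendix C.3). For $k=2$, answering directly has dimension at most $d(\log K+\log\log K+O(1))$ by Lemma A.1. Binary chains of length at most $2^{cn}$ therefore save only lower-order terms.

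The theorem follows from a statement about arbitrary codes. A *record system* of length $T$ for a routing class $\mathcal R$ assigns a word $Y(h,x)\in[k]^T$ to every $h\in\mathcal R$ and prompt $x$. The only requirement is that, for fixed $x$, the record determines $\alpha(h(x))$. Its dimension is the Natarajan dimension of the maps $(x,\tau)\mapsto Y(h,x)_\tau$.

**Theorem 4.2 (No Short Code).** *There is $c_0=c_0(d,K,k)>0$ such that, for every sufficiently large $n$, some routing class $\mathcal R$ on $\{0,1\}^n$ has $\mathrm{Ldim}(\mathcal R)\le d$, and each of its record systems of length at most $2^{c_0n}$ has dimension at least $t$.*

*Proof sketch of Theorems 4.1 and 4.2.* If the records have small dimension, a leave-one-out argument finds many hypotheses whose records depend only on their labels. The pattern of Section 4.1 then shatters $t$ coordinates. An exponential sum estimate preserves this conclusion on the lines, and a counting argument preserves it under the checksums. For a realization, we take as the record a generator's values on all contexts reachable from the prompt. Appendix B gives the full proof.

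### 4.3 Matching Worst-Case Bounds

A second obstruction applies when the product of alphabet size and length decreases.

**Proposition 4.3.** *For all $d\ge1$, $K,k,M\ge2$ and $m\ge1$,*
$$\mathfrak X(d,K,M;k,m)\ge d\left(1+\left\lfloor\log\left\lceil\frac{(K-1)(M-1)}{(k-1)m}\right\rceil\right\rfloor\right).$$

Together, the two obstructions match the simulation.

**Theorem 4.4 (Exchange Law).** *Let $d\ge4$, $K,k,M\ge2$ and*
$$\rho=\max\left\{2,\ \frac Kk,\ \frac{KM}{km}\right\}.$$
*If $m\ge13d\log\rho$, then*
$$\tfrac14\,d\log\rho\ \le\ \mathfrak X(d,K,M;k,m)\ \le\ 13\,d\log\rho.$$
*The lower bound holds for every $m\ge1$.*

*Proof sketch.* Theorem 4.1 supplies the term $K/k$, and Proposition 4.3 supplies the others. The upper bound is Theorem 3.2 with $w=\lceil2M/m\rceil$. Appendix C proves the proposition and checks the constants.

### 4.4 Online and PAC Consequences

On the task of Theorem 4.1, the next token of the $K$-token realization can be learned with $d$ mistakes. Every $k$-token realization of length at most $2^{cn}$ forces at least $t$ mistakes.

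In the realizable PAC model, the first class needs $O((d+\log(1/\delta))/\varepsilon)$ context–token examples. This follows from the bound of Pabbaraju (2026), since DS dimension is at most Littlestone dimension. For $t\ge2$, every $k$-token realization of length at most $cn$ needs $\Omega(t/\varepsilon)$ examples at constant confidence, by the Natarajan lower bound (Daniely et al., 2015).

These statements concern next-token learning. A learner shown complete trajectories can reassemble a spelled-out token, so its mistake bound for that realization remains at most $d$.

## 5 Conclusion

Alphabet size and generation length are not interchangeable. Large tokens can replace many steps, but replacing one large token at equal next-token complexity can require exponentially many small ones.

The results are worst-case statements for unrestricted classes. One ingredient of the construction is chosen at random, and the constant $c$ is very small. We leave open its optimal dependence on $d$ and $K$, and the general exchange envelope for $d\le3$ or $m<13d\log\rho$.

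## A Proofs for the General Upper Bound

### A.1 Sequential Growth

The following is the path count of Anonymous (2026, Lemma A.1), with an elementary consequence.

**Lemma A.1.** *Let a class have Littlestone dimension at most $d$. Consider an instance tree of depth $D\ge1$ in which each node has at most $b$ outgoing edges, with distinct labels. The class realizes at most*
$$\sum_{i\le d}\binom Di(b-1)^i\le(bD)^d$$
*paths. If $b\ge3$, $d\ge1$ and at least $2^D$ paths are realized, then $D\le d\log(2A\log A)$, where $A=e(b-1)$.*

*Proof.* At most one label fiber at the root has dimension $d$. Induction and Pascal's identity give the count.

For the last claim, assume $x=D/d\ge1$. The binomial estimate bounds the count by $(Ax)^d$, so $2^x/x\le A$. The function $2^x/x$ is strictly increasing for $x\ge2$. At $x=\log(2A\log A)$ it is at least $A$, because $2\log A\le A$ for $A\ge4$. ∎

### A.2 Proof of Theorem 3.2

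Let $\mathcal F$ be a $(K,M)$-realization of dimension at most $d$.

**Outcomes.** A *state* $y$ is a prompt followed by a prefix of a trajectory generated from it. Let $\mathcal F_y$ consist of the generators producing that prefix. At an unfinished state, choose a *reference token* whose nonempty fiber in $\mathcal F_y$ has maximum dimension. Every other token strictly lowers the dimension.

The *window* at $y$ follows reference tokens for $w$ steps, or until the trajectory ends. For any $f\in\mathcal F$, evaluate $f$ on the contexts along this window. Its *outcome* $o_f(y)$ is "none" if it always returns the reference token. Otherwise the outcome is the position and token of its first departure. There are at most $w(K-1)$ possible departures.

Two distinct outcomes at $y$ prescribe distinct tokens at the first context where they differ. Replacing each node by that context turns a tree shattered by the outcome maps into a tree shattered by $\mathcal F$. Hence the class $\{o_f\}$ has dimension at most $d$.

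**Encoding.** Identify the new alphabet with $\mathbb Z_k$, and put $J=\lceil\log R\rceil$. Assign to the departures distinct pairs $(g,\nu)$ with $g\ne0$ and $0\le\nu<R$. Encode "none" by the single token $0$. Encode $(g,\nu)$ by
$$(g,\ g+\nu_1,\ \dots,\ g+\nu_J),$$
where the $\nu_l$ are the binary digits of $\nu$. For $0\le l\le J$, let $c_l$ send a departure to symbol $l$ of its codeword, and send "none" to $0$. A value of $c_l$ together with $\nu$ determines $g$. Thus each value is taken by at most $R$ departures.

The new generator $\hat f$ parses its context as a prompt, a sequence of codewords leading to a state $y$, and $l$ symbols of an unfinished codeword. It outputs $c_l(o_f(y))$. Once the codewords describe a complete trajectory, it ignores any remaining symbols and outputs the indicator that this trajectory ends in $1$. If parsing fails, it outputs $0$. The parsing does not depend on $f$.

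**Length.** The rollout of $\hat f$ describes the trajectory of $f$. It contains at most $d$ departures and at most $\lceil M/w\rceil$ outcomes "none". The stated number of steps therefore reaches the correct answer.

**Dimension.** Suppose $\{\hat f\}$ shatters a tree of depth $D$. Each node queries some $c_l(o_f(y))$, and at most $2R+1$ outcomes are compatible with its two edge labels. Branching on these outcomes gives a depth-$D$ tree in which $\{o_f\}$ realizes at least $2^D$ paths. Lemma A.1 with $b=2R+1$ completes the proof. ∎

## B Proofs for the Alphabet Hierarchy

### B.1 Parameters and a Leave-One-Out Bound

Keep $L,r,t$ from Section 4. Since $k2^{r-1}<K$, we have $2^{r-1}\le L/k$. Fix the following positive integers:

- $N=2^t$;
- $B$ such that $L^N(1-(2L)^{-N})^B<1/2$, and $s=tBN$;
- $V$ such that $2^y>(yk^2)^t$ for all integers $y>V$;
- $u=t+4tsV$;
- a prime $p>u$ with $p\equiv1\pmod L$.

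Let $q$ be a sufficiently large power of $p$, and put $\mathbb F=\mathbb F_q$. A *constant* may depend on $d,K,k$ but not on $q$. All records have length $T=\lfloor q^{1/(2t)}\rfloor$; shorter records can be padded.

Natarajan's lemma (1989) states that a $k$-valued class of Natarajan dimension at most $t$ on $y\ge1$ coordinates has at most $(yk^2)^t$ members. Call a set of $u$-tuples of records *thin* if its Natarajan dimension on $[u]\times[T]$ is less than $t$. A thin set has at most
$$C=(uTk^2)^t=O(\sqrt q)$$
members.

**Lemma B.1 (Leave-one-out).** *If a random tuple $(Y_1,\dots,Y_u)$ takes values in a thin set, there are functions $P_j$ with*
$$\sum_{j=1}^u\Pr[P_j(Y_{-j})\ne Y_j]\le V,$$
*where $Y_{-j}$ omits record $j$.*

*Proof.* Let $S$ be a subset of the thin set, and consider the Boolean variables $\mathbf 1\{(Y_j)_\tau=c\}$ on $S$. If $y$ of them are shattered, Natarajan's lemma gives $2^y\le(yk^2)^t$, so $y\le V$.

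Any $V+1$ variables therefore miss a pattern. The indicator of that pattern vanishes on $S$, which expresses their product through monomials of lower degree. Consequently the real functions on $S$ have a basis of $|S|$ monomials of degree at most $V$.

The basis monomials that avoid record $j$ are linearly independent functions on the projection $S_{-j}$. Thus at least $|S|-|S_{-j}|$ basis monomials involve record $j$, and
$$\sum_j(|S|-|S_{-j}|)\le V|S|.$$
Apply this to the set of tuples of probability greater than $\zeta$, and integrate over $\zeta>0$. The integral of $|S|$ is $1$. The integral of $|S_{-j}|$ is the success probability of predicting the most likely $Y_j$ given $Y_{-j}$. ∎

### B.2 The Label Layer

Fix a generator $\gamma$ of $\mathbb F^\times$. Define $\theta(\gamma^cy^L)=c$ for $y\ne0$ and $0\le c<L$, and put $\theta(0)=0$. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ of degree less than $s$.

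The *label* of $i\in\mathbb F$ under $\ell\in\mathcal P$ is $\theta(\ell(i))$. For uniform $\ell$, the labels of any $s$ distinct elements are independent. Each takes every value with probability at least $1/(2L)$.

A family of records indexed by $\sigma\in\{0,1\}^t$ *displays bit $a$* if some fixed coordinate is an injective function of $\sigma_a$. Given elements $i_\sigma$ and polynomials $\ell_1,\dots,\ell_u$, their *label matrix* is $(\theta(\ell_j(i_\sigma)))_{\sigma,j}$. We regard its rows as functions of $j$.

**Lemma B.2.** *Let records $Y_j(i,\ell)$ be given for $j\in[u]$, $i\in\mathbb F$ and $\ell\in\mathcal P$. Suppose that for fixed $(j,\ell)$ the record determines $\alpha(\theta(\ell(i)))$. Then there are polynomials $\ell_1,\dots,\ell_u$, distinct elements $i_\sigma$, and positions $j_1,\dots,j_t\in[u]$ such that:*

1. *the label matrix has Littlestone dimension at most $d-3$;*
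2. *for each $a$, the family $(Y_{j_a}(i_\sigma,\ell_{j_a}))_\sigma$ displays bit $a$.*

*Proof.* Suppose not. Fix any $\ell_1,\dots,\ell_u$ and any vector of $u$ labels. The record tuples of the elements with this label vector form a thin set. Otherwise, witnesses to shattering would satisfy both conclusions, with a label matrix whose rows are identical.

**Step 1: records that depend only on labels.** Draw $i,\ell_1,\dots,\ell_u$ independently and uniformly. Put $c_j=\theta(\ell_j(i))$ and $Y_j=Y_j(i,\ell_j)$, and let
$$\omega_j=(\ell_{j'},c_{j'},Y_{j'})_{j'\ne j}.$$
Apply Lemma B.1 conditionally on all polynomials and labels. This gives predictors $P_j(\omega_j,\ell_j,c_j)$ whose error probabilities sum to at most $V$. Extend them arbitrarily to all arguments. There are distinct positions $j_1,\dots,j_t$, each with error at most $V/(u-t+1)\le1/(4ts)$.

For a fresh uniform $\ell$, define
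$$\mathrm{err}=\sum_{a=1}^t\Pr_\ell\Big[Y_{j_a}(i,\ell)\ne P_{j_a}\big(\omega_{j_a},\ell,\theta(\ell(i))\big)\Big].$$
Since $\ell_j$ is independent of $(i,\omega_j)$, the mean of $\mathrm{err}$ is at most $1/(4s)$. Fix $\ell_1,\dots,\ell_u$ so that its mean over $i$ obeys the same bound. At least $q/2$ elements then have $\mathrm{err}\le1/(2s)$.

The tuple $(c_j,Y_j)_j$ takes at most $L^uC=O(\sqrt q)$ values. Hence some set $U$ of $s$ such elements shares one value, and therefore shares every $\omega_j$. A union bound gives, for each $a$,
$$\Pr_\ell\big[\text{on }U,\ Y_{j_a}(i,\ell)\text{ is a function of }\theta(\ell(i))\big]\ge\tfrac12.\tag{2}$$

**Step 2: reading one bit.** Partition $U$ into $tB$ groups, and index each group by $\sigma\in\{0,1\}^t$. Divide the $t$ bits into $d-3$ blocks of size $r$. Say that $\ell$ *reads bit $a$* on a group if:

- all elements with $\sigma_a=0$ have one label $c_*$;
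- on elements with $\sigma_a=1$, the label differs from $c_*$ and is an injective function of the block of $\sigma$ containing $a$;
- the records $Y_{j_a}(i_\sigma,\ell)$ display bit $a$.

We claim that, for each $a$, fewer than $B$ groups admit no such polynomial. Suppose $B$ groups admit none. By the choice of $B$, with probability greater than $1/2$ every one of the $L^N$ label patterns occurs on one of these groups. Choose $\ell$ with this property and the property in (2).

Every label $c$ now occurs on $U$ and has a single record $y(c)$. Since $\alpha(0)\ne\alpha(1)$, some coordinate of $y(c)$ is nonconstant in $c$. One value of this coordinate is shared by at least $L/k\ge2^{r-1}$ labels, and some label $c_*$ gives a different value.

Form a pattern by assigning $c_*$ when $\sigma_a=0$, and assigning distinct labels from the large set to the $2^{r-1}$ block values with $\sigma_a=1$. This pattern occurs on one of the $B$ groups. There $\ell$ reads bit $a$, a contradiction.

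**Step 3: reading all bits.** By the claim, one of the $tB$ groups admits a reading polynomial for every bit. Use these polynomials at positions $j_1,\dots,j_t$, and constant polynomials elsewhere. Conclusion 2 holds.

For conclusion 1, predict the label $c_*$ of a position until its block is known. Each mistake reveals a new block, so there are at most $d-3$ mistakes. Both conclusions hold, contrary to our assumption. ∎

### B.3 The Pointer Layer

An *address* is an element $\lambda=(i,y)$ of $\Lambda=\mathbb F\times\mathbb F^{N+1}$. A *query* is a pair $v=(\pi,\ell)$, where $\ell\in\mathcal P$ and $\pi:\mathbb F\to\mathbb F^{N+1}$ is a polynomial map of degree at most $N$. Queries are represented by their coefficient vectors. Define
$$v(\lambda)=\begin{cases}\theta(\ell(i)),&y=\pi(i),\\ \bot,&\text{otherwise.}\end{cases}$$

A *configuration* consists of queries $v_j=(\pi_j,\ell_j)$ for $j\in[u]$ and elements $i_\sigma$ for $\sigma\in\{0,1\}^t$. It is *admissible* if:

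- the $i_\sigma$ are distinct;
- the $\pi_j$ are pairwise distinct and all agree at every $i_\sigma$;
- the label matrix has Littlestone dimension at most $d-3$.

Its *core* consists of the addresses $\lambda_\sigma=(i_\sigma,\pi_1(i_\sigma))$. Distinct maps of degree at most $N$ agree at no more than $N$ points. Thus, in an admissible configuration,
$$v_j(\lambda)\ne\bot\ \text{ and }\ v_{j'}(\lambda)\ne\bot\text{ for some }j\ne j'\quad\Longrightarrow\quad\lambda\text{ is in the core}.\tag{3}$$

**Lemma B.3.** *Let records $Y_j(\lambda,v)$ determine $\alpha(v(\lambda))$ for each fixed $(j,v)$. There are an admissible configuration and positions $j_1,\dots,j_t$ such that $(Y_{j_a}(\lambda_\sigma,v_{j_a}))_\sigma$ displays bit $a$ for every $a$.*

*Proof.* For each $\pi$, apply Lemma B.2 to $Y_j((i,\pi(i)),(\pi,\ell))$, and call the resulting polynomials $\ell_j^\pi$. Classify $\pi$ by the resulting elements $i_\sigma$, the values $\pi(i_\sigma)$, the label matrix and the positions.

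There are $q^{(N+1)^2}$ maps $\pi$ and at most $q^{N^2+2N}L^{Nu}u^t$ classes. For large $q$, one class contains distinct $\pi_1,\dots,\pi_u$. The queries $v_j=(\pi_j,\ell_j^{\pi_j})$ have the required properties. ∎

We next express admissibility through polynomial equations with auxiliary variables.

- A vector $y$ is nonzero exactly when $\langle y,y'\rangle=1$ for some $y'$.
- The condition $\theta(y)=c$ says that $y=\gamma^c\eta^L$ for some $\eta$, with $\eta\ne0$ required if $c\ne0$.
- The number of permitted label matrices is constant, and a finite union of zero sets is defined by products of their equations.

Hence there are constants $\mu,\Delta$ and a set $\mathcal V\subseteq\mathbb F^\mu$, defined by equations of degree at most $\Delta$, whose coordinate projection is exactly the set of admissible configurations. For $\varphi\in\mathbb F^\mu$, write $v_j(\varphi)$ for the coordinates representing query $j$.

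### B.4 The Line Layer

Put $\mu_1=2^{u+2}(\mu+1)$ and $W=\mathbb F^{\mu\times\mu_1}$. Define $\Phi:W\to\mathbb F^\mu$ by
$$\Phi(b)_l=\sum_{\nu=1}^{\mu_1}b_{l,\nu}^{\,u}.$$
A *site* is a triple $x=(j,w,v)$ consisting of a position $j\in[u]$, a vector $w\in W$ and a query $v$. A *line* is a pair $\beta=(\beta_0,\beta_1)\in W^2$. Its sites are
$$x_j(\beta)=\big(j,\ \beta_0+j\beta_1,\ v_j(\Phi(\beta_1))\big),\qquad j\in[u].$$
The line is *designated* if $\Phi(\beta_1)\in\mathcal V$.

**Lemma B.4.** *Let records $Y(\lambda,x)$ determine $\alpha(v(\lambda))$ at each fixed site $x=(j,w,v)$. For some designated line $\beta$, the set of tuples $(Y(\lambda,x_j(\beta)))_{j\in[u]}$, $\lambda\in\Lambda$, is not thin.*

*Proof.* Let $\psi$ be a nontrivial additive character of $\mathbb F$. We first show that, for all $f_j:W\to[0,1]$ and nonzero $\xi\in\mathbb F^\mu$,
$$\Big|\mathbb E_\beta\,\psi(\xi\cdot\Phi(\beta_1))\prod_jf_j(\beta_0+j\beta_1)\Big|\le q^{-2\mu-2}.\tag{4}$$

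Substitute $\beta_1=\sum_{j=1}^ub_j$ and $\beta_0=b_0-\sum_{j=1}^ujb_j$, with independent uniform $b_0,\dots,b_u$. The factor $f_j$ then does not depend on $b_j$. Apply Cauchy–Schwarz $u$ times, each time duplicating $b_j$ and discarding all copies of $f_j$. The $2^u$-th power of the left side of (4) is then at most the mean of $\psi$ applied to the $u$-fold finite difference of $\xi\cdot\Phi$. This mean is
$$\mathbb E_{h_1,\dots,h_u\in W}\ \psi\Big(\pm u!\sum_{l,\nu}\xi_l\prod_{j=1}^u(h_j)_{l,\nu}\Big).$$
It factors over $(l,\nu)$. A factor equals $1$ if $\xi_l=0$. Otherwise, since $u!\ne0$ in $\mathbb F$, it is the probability that a product of $u-1$ uniform elements vanishes, which is at most $u/q$. The mean is therefore at most $(u/q)^{\mu_1}$, and (4) follows for $q\ge u^2$.

For each line $\beta$, apply Lemma B.3 to the records $Y(\lambda,(j,\beta_0+j\beta_1,v))$. This gives some $\varphi\in\mathcal V$ and positions $j_1,\dots,j_t$. There are at most $q^\mu u^t\le q^{\mu+1}$ possible results. Fix a most frequent one, with core $(\lambda_\sigma)$.

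Let $f_j(w)$ indicate that $(Y(\lambda_\sigma,(j,w,v_j(\varphi))))_\sigma$ displays every bit $a$ with $j_a=j$. Then $\mathbb E_\beta\prod_jf_j(\beta_0+j\beta_1)\ge q^{-\mu-1}$. Expanding an indicator in characters and using (4) gives
$$\mathbb E_\beta\,\mathbf 1\{\Phi(\beta_1)=\varphi\}\prod_jf_j(\beta_0+j\beta_1)\ge q^{-2\mu-1}-q^{-2\mu-2}>0.$$
A line counted here is designated, and its sites display all $t$ bits on the core. ∎

### B.5 The Checksum Layer

Put $D_0=\max\{u\Delta,u^2\}$. Let $E$ be the space of polynomials in $\beta$ spanned by products $fg_1\cdots g_u$, where $\deg f\le D_0$ and $g_j$ is an affine function of
$$\big(\beta_0+j\beta_1,\ v_j(\Phi(\beta_1))\big).$$
The dimension of $E$ is bounded by a constant, and $E$ contains every polynomial of degree at most $D_0$.

For a site $x$, let $I_x\subseteq E$ consist of the polynomials vanishing at every designated line through $x$. For a line $\beta$, let $I_\beta=\{g\in E:g(\beta)=0\}$. The spaces $I_\beta$ are distinct hyperplanes.

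**Lemma B.5.** *Let $x\ne x'$ be sites. If both lie on a designated line $\beta$, then $I_x+I_{x'}=I_\beta$. If there is no such line, then $I_x+I_{x'}=E$.*

*Proof.* Write $x=(j,w,v)$ and $x'=(j',w',v')$.

Suppose $j=j'$. No line contains both sites. Every affine function is the sum of one vanishing at $(w,v)$ and one vanishing at $(w',v')$. Splitting the factor $g_j$ in this way shows that $I_x+I_{x'}=E$.

Suppose $j\ne j'$. The vectors $\beta_0+j\beta_1-w$ and $\beta_0+j'\beta_1-w'$ form an affine coordinate system on $W^2$. Let $\beta^*$ be its origin, which is the only line that could contain both sites. A polynomial $f$ of degree at most $D_0$ can be written as
$$f=f(\beta^*)+f'+f'',$$
where each monomial of $f'$ contains a coordinate of the first vector, each monomial of $f''$ contains a coordinate of the second, and both have degree at most $D_0$.

For $G=g_1\cdots g_u$, we have $f'G\in I_x$ and $f''G\in I_{x'}$. The remaining term $f(\beta^*)G$ has degree at most $u^2\le D_0$, so it can be split in the same way. Therefore
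$$g-g(\beta^*)\in I_x+I_{x'}\qquad\text{for every }g\in E.\tag{5}$$

If $\beta^*$ is designated and contains both sites, then $I_x,I_{x'}\subseteq I_{\beta^*}$, and (5) gives equality.

Otherwise, one of the following polynomials is nonzero at $\beta^*$:

- a defining equation of $\mathcal V$, composed with $\Phi(\beta_1)$;
- a coordinate of $v_j(\Phi(\beta_1))-v$;
- a coordinate of $v_{j'}(\Phi(\beta_1))-v'$.

Each has degree at most $D_0$ and lies in $I_x$ or $I_{x'}$. By (5), the sum contains a nonzero constant and hence equals $E$. ∎

If $\beta$ is designated and $x''$ is not on it, then also
$$I_\beta+I_{x''}=E.\tag{6}$$
Otherwise $I_{x''}\subseteq I_\beta$. Lemma B.5, applied to $x''$ and a site of $\beta$, would then put $x''$ on $\beta$.

**The routing class.** Choose a constant $\mu_2$ with $q^{\mu_2}>|W|^2|\Lambda|^2q^2$. Let $Z$ be the set of linear maps $E\to\mathbb F^{\mu_2}$. A *prompt* is a site $x=(j,w,v)$ together with a linear map $\eta:I_x\to\mathbb F^{\mu_2}$, called its checksum. There are at most $q^A$ prompts, for a constant $A$.

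Given an assignment of an address $\lambda_z\in\Lambda$ to each $z\in Z$, define
$$h_z(x,\eta)=\begin{cases}v(\lambda_z),&\eta=z|_{I_x},\\ \bot,&\text{otherwise,}\end{cases}\qquad\mathcal R=\{h_z:z\in Z\}.$$

**Lemma B.6.** *For every assignment of addresses, $\mathrm{Ldim}(\mathcal R)\le d$.*

*Proof.* Repeat known labels, and predict $\bot$ on new prompts until two mistakes occur. Each site has only one correct checksum, so these mistakes occur at distinct sites $x,x'$. They reveal $z$ on $I_x+I_{x'}$.

By Lemma B.5, either $z$ is now known, or the two sites lie on a designated line $\beta$ and $z|_{I_\beta}$ is known. In the second case the learner knows the correct checksum at every site of $\beta$. By (3), the labels of these $u$ prompts form a row of the label matrix.

Run an optimal learner for that matrix on these prompts, and predict $\bot$ elsewhere. There are at most $d-3$ further mistakes at sites of $\beta$. A mistake at any other site reveals $z$, by (6). The total is at most $2+(d-3)+1=d$. ∎

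### B.6 Choosing the Addresses

**Lemma B.7.** *For some assignment of addresses, every record system of length $T$ for $\mathcal R$ has dimension at least $t$.*

*Proof.* A *table* has an entry $\mathcal T(\beta,\kappa)$ for every designated line $\beta$ and linear map $\kappa:I_\beta\to\mathbb F^{\mu_2}$. Each entry is a set of tuples $(\lambda,y_1,\dots,y_u)$, consisting of an address and $u$ records. We require two properties:

1. In each entry, the record tuples form a thin set.
2. Each prompt has a decoder from records to $\{0,1\}$. For every tuple in $\mathcal T(\beta,\kappa)$ and every $j$, the decoder of $(x_j(\beta),\kappa|_{I_{x_j(\beta)}})$ sends $y_j$ to $\alpha(v(\lambda))$, where $v$ is the query of that site.

This definition does not depend on the assignment of addresses.

Given a table, call $\lambda$ *compatible with $z$* if one can choose a record $y(x)$ at every site so that
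$$\big(\lambda,y(x_1(\beta)),\dots,y(x_u(\beta))\big)\in\mathcal T(\beta,z|_{I_\beta})$$
for every designated $\beta$.

**Every $z$ has an incompatible address.** Otherwise, collect the choices for all addresses into records $Y(\lambda,x)$. At a site on a designated line, these records determine the answer through the decoder of $(x,z|_{I_x})$. At any other site, replace the record by an encoding of the answer. Lemma B.4 gives a designated line $\beta$ whose record tuples are not thin. They all occur in $\mathcal T(\beta,z|_{I_\beta})$, contradicting property 1.

**Counting tables.** Choose the addresses $\lambda_z$ independently and uniformly. For a fixed table, the probability that every $\lambda_z$ is compatible with its $z$ is at most
$$(1-1/|\Lambda|)^{|Z|}\le e^{-|Z|/|\Lambda|}.$$
Since $I_\beta$ is a hyperplane, a table has at most $|W|^2|Z|q^{-\mu_2}$ entries. Each entry contains at most $|\Lambda|C$ tuples from a set of size $|\Lambda|k^{uT}$. For large $q$, the natural logarithm of the number of tables is therefore at most
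$$|W|^2|Z|q^{-\mu_2}\,|\Lambda|C\ln(1+|\Lambda|k^{uT})\ \le\ |W|^2|Z|q^{2-\mu_2}|\Lambda|\ <\ |Z|/|\Lambda|.$$
By a union bound, some assignment has the following property: for every table, some $\lambda_z$ is incompatible with $z$. Fix this assignment.

**Conclusion.** Suppose a record system has dimension less than $t$. For each $z$ and each designated $\beta$, place in $\mathcal T(\beta,z|_{I_\beta})$ the address $\lambda_z$ together with the records of $h_z$ at the $u$ sites of $\beta$, using the correct checksums. All tuples in one entry come from the same $u$ prompts, so both properties of a table hold. The records of $h_z$ show that every $\lambda_z$ is compatible with $z$, a contradiction. ∎

### B.7 Proof of the Alphabet Hierarchy

*Proof of Theorem 4.2.* For large $n$, let $q$ be the largest power of $p$ with $q^A\le2^n$. Encode the prompts by distinct $n$-bit strings, and give unused strings the label $\bot$. Since $q>2^{n/A}/p$, we have $T\ge2^{c_0n}$ for $c_0=1/(4tA)$ and large $n$. Lemmas B.6 and B.7 give the two assertions. ∎

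*Proof of Theorem 4.1.* Let $\mathcal H=\{\alpha\circ h:h\in\mathcal R\}$, and use the $K$ routing labels as the alphabet. For $x\in\{0,1\}^n$ and a token $y$, put $f_h(x)=h(x)$ and $f_h(xy)=\alpha(y)$. Put $f_h=0$ elsewhere. Only the values at prompts depend on $h$, so this $(K,2)$-realization has dimension at most $d$.

Let $\mathcal G$ be any $(k,m)$-realization. Let $Q_x$ be the set of contexts queried during the rollouts of its members from $x$. For each $h\in\mathcal R$, choose a generator $g_h$ computing $\alpha\circ h$, and take $g_h|_{Q_x}$ as the record, padded with constants. This record determines the rollout and hence the answer. Shattered record coordinates correspond to distinct shattered contexts. Theorem 4.2 therefore gives
$$\max_x|Q_x|\le2^{c_0n}\quad\Longrightarrow\quad\mathrm{Ndim}(\mathcal G)\ge t.\tag{7}$$

Put $c=c_0/(2t\log k)$. If $m\le cn$, then $|Q_x|\le k^m\le2^{c_0n}$, which proves part 3.

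If $m\le2^{cn}$ and $\mathrm{Ldim}(\mathcal G)<t$, Lemma A.1 allows at most $(km)^{t-1}$ trajectories from each prompt. Then $|Q_x|\le(km)^t\le2^{c_0n}$ for large $n$. By (7), $\mathrm{Ndim}(\mathcal G)\ge t>\mathrm{Ldim}(\mathcal G)$, which is impossible. This proves part 2. ∎

## C Proofs for the Exchange Law

### C.1 Proof of Proposition 4.3

Put
$$S=(K-1)(M-1),\qquad R=\lceil S/((k-1)m)\rceil,\qquad D=1+\lfloor\log R\rfloor.$$
A hypothesis is a vector $\vartheta\in\mathbb N^d$. A prompt is a prefix-free encoding of $(b,x)$, where $b\in[d]$ and $x\subset\mathbb N$ has size $S$. The answer is $\mathbf 1\{\vartheta_b\in x\}$.

**A $(K,M)$-realization.** Arrange $x$ in $M-1$ rows of length $K-1$. At step $\tau<M$, output the column of $\vartheta_b$ in row $\tau$, or $0$ if it is absent. At step $M$, report whether an earlier generated token is nonzero. Output $0$ on all other contexts. The last step is a fixed function of the context. At earlier steps, a learner predicts $0$ until a mistake reveals $\vartheta_b$. The dimension is thus at most $d$.

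**Limit generators.** Let $\mathcal G$ be a $(k,m)$-realization, with generators $g_\vartheta$. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. For tuples $\vartheta$ of length less than $d$, recursively define $g_\vartheta$ as the pointwise limit of $g_{(\vartheta,i)}$ along $\mathcal U$. A rollout uses finitely many contexts, so answers pass to these limits. In particular, if $\vartheta$ has length $b-1$, then on $(b,x)$ the generator $g_{(\vartheta,i)}$ answers $\mathbf 1\{i\in x\}$ and $g_\vartheta$ answers $0$.

**One coordinate.** Fix such a $\vartheta$, and write $g_i=g_{(\vartheta,i)}$ and $g_*=g_\vartheta$. We claim that $\{g_i:i\in U\}$ shatters depth $D$ for every $U\in\mathcal U$.

There are countably many contexts, so $U$ contains an infinite set $U'$ along which $g_i$ converges pointwise to $g_*$. For a context $y$ and a token $c\ne g_*(y)$, call $\{i\in U':g_i(y)=c\}$ a *departure set*. Every departure set is finite.

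Let $x\subset U'$ have size $S$. Each $g_i$ with $i\in x$ must leave the trajectory of $g_*$ on $(b,x)$. There are $(k-1)m$ possible first departures, so some $R$ elements of $x$ lie in one departure set. Color each $R$-subset of $U'$ according to whether it lies in a departure set. The infinite Ramsey theorem gives an infinite homogeneous set $U''$. By the preceding observation, all its $R$-subsets lie in departure sets.

We show by induction on $j\le D$ that each infinite subset of $U''$ contains $2^j$ elements shattering depth $j$. The case $j=0$ is immediate. For the step, choose $2^{j-1}\le R$ elements shattering depth $j-1$. They lie in a departure set, with context $y$. All but finitely many elements of the infinite subset agree with $g_*$ at $y$, so choose a second such family among those. Joining the two trees at $y$ proves the claim.

**All coordinates.** We prove by downward induction on $b$ that, for every $\vartheta$ of length $b$ and every finite set $Q$ of contexts, the class
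$$\{g\in\mathcal G:g|_Q=g_\vartheta|_Q\}$$
is nonempty and has dimension at least $(d-b)D$. For $b=d$ it contains $g_\vartheta$.

For $b<d$, the set of $i$ for which $g_{(\vartheta,i)}$ agrees with $g_\vartheta$ on $Q$ belongs to $\mathcal U$. The claim gives a depth-$D$ tree shattered by these generators. At each leaf, apply the induction hypothesis to its tuple $(\vartheta,i)$, adding the contexts of the tree to $Q$. Attaching the resulting trees completes the step.

Taking $b=0$ and $Q=\emptyset$ gives $\mathrm{Ldim}(\mathcal G)\ge dD$. ∎

### C.2 Proof of Theorem 4.4

If $\rho=K/k$, apply Theorem 4.1 with $n$ so large that $m\le2^{cn}$. This gives the lower bound $(d-3)\log\rho\ge\frac14d\log\rho$. Otherwise, use Proposition 4.3 and $(K-1)(M-1)\ge KM/4$ to obtain
$$\mathfrak X\ge d\max\{1,\log\rho-2\}\ge\tfrac13d\log\rho.$$

For the upper bound, take $w=\lceil2M/m\rceil$ in Theorem 3.2. Then
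$$R\le1+(2M/m+1)\,2K/k\le7\rho.$$
The required length is at most $(m+1)/2+d(5+\log\rho)+1$, which is at most $m$ when $m\ge13d\log\rho$. The resulting dimension is at most
$$2d\log(2eR)\le2d\log(39\rho)\le13d\log\rho.\qquad∎$$

### C.3 Optimality of the Length Scales

Let a task $\mathcal H$ on $\{0,1\}^n$ have a $(K,M)$-realization of dimension at most $d$. Concatenating the rollouts of all prompts and applying Lemma A.1 gives $|\mathcal H|\le(KM2^n)^d$.

Consider binary generators that write the name of their hypothesis and then output the answer of the named hypothesis. The last step is a fixed function of the context. These generators output $0$ on all contexts not described below.

For unary names, output $1$ exactly at the step equal to the index of the hypothesis. One positive token identifies the hypothesis, so the Littlestone dimension is at most one. The length is $|\mathcal H|+1=2^{O(n)}$.

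For binary names, output $1$ after a generated string $y$ exactly when $y1$ is a prefix of the name. The sets of hypotheses that output $1$ at two such contexts are nested or disjoint. No two contexts are shattered, so the Natarajan dimension is at most one. The length is $\lceil\log|\mathcal H|\rceil+1=O(n)$. ∎
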